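# Length of Warnings in Strategic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duty to warn modality of Naumov and Tao says that harm occurred although one coalition knew a way for another to avert it. We ask which allocations of this duty among $n\ge2$ agents a game can enforce on all of its harmful plays, and how large the game must be. Every monotone allocation that never asks the empty coalition to act can be enforced. In the worst case, the least number of actions is exactly three, and the least number of information sets per agent is exactly $n+1$. The main result is that these two resources cannot be saved together. For one explicit allocation, the number of bits that name an action times the number of bits that name an information set is $\Omega(n/\log^2 n)$. A construction for all allocations matches this bound up to a polylogarithmic factor, for every number of actions from $3$ to $2^n$.

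## 1 Introduction

On the night of April 18, 1775, two lanterns were hung in the steeple of the Old North Church in Boston. They told the watchers in Charlestown that British troops were leaving the town by water. A single lantern would have meant by land. The same night, Joseph Warren needed to get word to Lexington. He could not know which way out of Boston a messenger would find open, so he sent two: William Dawes over Boston Neck and Paul Revere across the Charles River [4].

The lanterns show that a warning can be very short when there are few possibilities to tell apart. The riders show that several agents can make up for missing knowledge by trying different things. Suppose that exactly one of the two routes is open and that a lookout knows which. Then the lookout knows how either rider alone could deliver the message. Warren does not, but he knows how the two riders could deliver it together. We call this *hedging*.

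Naumov and Tao [9] write $\mathsf B^D_C p$ if harm $p$ has occurred and coalition $C$ knew actions by which coalition $D$ would have averted it. They call this modality the *duty to warn*. It combines blameworthiness [8] with second-order know-how [7]. If the message in our example is lost, then $\mathsf B^{\{\text{Revere}\}}_{\{\text{lookout}\}}p$ is true and $\mathsf B^{\{\text{Revere}\}}_{\{\text{Warren}\}}p$ is false. To keep a duty away from the coalitions that should not have it, the canonical game of [9] makes each action carry a key that only the intended coalition can reconstruct. The keys are nodes of an infinite tree. In this paper we ask how long such keys really have to be.

Imagine that the designer of an institution lists the pairs $(C,D)$ for which $\mathsf B^D_Cp$ should hold whenever harm occurs. We call the list an *allocation*. The designer wants a game in which, on every harmful play, exactly the listed duties are present. Such a game has two costs. If it has $k$ actions, then naming an action in a warning takes $\log k$ bits. If an agent has $q$ information sets, or *views*, then storing what she knows takes $\log q$ bits. Related design questions have been studied without imperfect information: Pauly [10] represents coalition powers by strategic games, and Mohsen and Naumov [6] minimize the number of agents in a sequential mechanism that makes several agents responsible for each harm.

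We show that the two obvious restrictions on an allocation are the only ones. For $n\ge 2$ agents, three actions always suffice and two do not. Also, $n+1$ views always suffice and $n$ do not. Our main result is that, for one explicit allocation, every game satisfies

$$
\log(2k)\cdot\log(2q)\ \ge\ \frac{n}{128\lceil\log n\rceil^2}.
$$

Conversely, for every allocation and every bound $k$ between $3$ and $2^n$, the product can be made $O(n\log n)$. Thus, in the worst case and up to polylogarithmic factors, what the agents must know is inversely proportional to what they may say. If one number bounds both the actions and the views, then its least value is $2^{n^{1/2+o(1)}}$.

The closest earlier work is in cryptography. Suppose that there are two actions and that only one agent ever needs to be warned. Then her safe action is a secret bit, which some coalitions know while the others cannot exclude either value. This is *weakly private* secret sharing, studied by Beimel and Franklin [1]. Beimel, Ishai, Kushilevitz, and Li [2] proved that shares of $O(n)$ bits suffice for every monotone family of coalitions. Our three-action game also uses $O(n)$ bits per agent and should be seen as a counterpart of their theorem.

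With more actions, there is no longer a secret, because different coalitions may give different correct warnings. For this reason, lower bounds for secret sharing, such as those of Csirmaz [3] and Williamson [11], do not apply. In fact, if only one agent needs to be warned, then $n+2$ actions and $n+1$ views suffice simultaneously. The trade-off comes from hedging. We make this precise: if $m$ agents may need to be warned and $n+2\le k\le 2^n$, then the worst-case number of bits per agent is $\min\{m,n/\log k\}$ up to polylogarithmic factors.

Two ideas in the proofs are borrowed. From the bounded time-stamps of Israeli and Li [5] we take both the recording of the order of updates in short labels and the method of fixing some labels so as to shrink the set of labels available to the others. From Csirmaz [3] we take the use of many subsets of a group of logarithmic size. The step that handles many actions and warnings that disagree is Lemma 10.

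Section 2 recalls the semantics, and Section 3 defines allocations. Section 4 works out two examples. Section 5 constructs the games, Section 6 proves the lower bound, and Section 7 lists what remains open.

## 2 Syntax and Semantics

Fix a set $\mathcal A$ of $n\ge2$ agents. Its subsets are called coalitions. We only need one propositional variable $p$, read as "harm occurred", and the formulae $\mathsf B^D_Cp$ for coalitions $C$ and $D$. The next two definitions are those of [9], restricted to these formulae. Logarithms are binary, and $[t]=\{1,\dots,t\}$.

**Definition 1.** A *game* $(I,\{\sim_a\}_{a\in\mathcal A},\Delta,\Omega,P,\pi)$ consists of

1. a set $I$ of initial states, with an equivalence relation $\sim_a$ on $I$ for each agent $a$;
2. a set $\Delta$ of actions and a set $\Omega$ of outcomes;
3. a set $P\subseteq I\times\Delta^{\mathcal A}\times\Omega$ of plays such that every pair in $I\times\Delta^{\mathcal A}$ extends to a play;
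4. a set $\pi(p)\subseteq P$, whose elements we call *harmful* plays.

Let $\sim_C$ be the intersection of the relations $\sim_a$ over $a\in C$. In particular, $\sim_\varnothing$ relates all states. The notation $s=_D\delta$ means that functions $s$ and $\delta$ agree on $D$.

**Definition 2.** A profile $s\in\Delta^D$ is a *warning from $C$ to $D$ at state $\alpha$* if there is no harmful play $(\alpha',\delta',\omega')$ with $\alpha\sim_C\alpha'$ and $s=_D\delta'$. We write $(\alpha,\delta,\omega)\Vdash\mathsf B^D_Cp$ if the play $(\alpha,\delta,\omega)$ is harmful and there is a warning from $C$ to $D$ at $\alpha$.

**Definition 3.** A *view* of agent $a$ is an equivalence class of $\sim_a$. A *$(k,q)$-game* is a game with at most $k$ actions in which every agent has at most $q$ views.

The introductory example is a $(2,2)$-game. The state says which route is open, an action is a route, and a play is harmful if neither rider takes the open route. The lookout has two views, and everybody else has one.

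## 3 Allocations

**Definition 4.** An *allocation* is a set $R$ of pairs of coalitions that satisfies two conditions:

1. None to Act: $(C,\varnothing)\notin R$ for every $C$.
2. Monotonicity: if $(C,D)\in R$, $C\subseteq C'$, and $D\subseteq D'$, then $(C',D')\in R$.

The conditions are named after the corresponding axioms of [9].

**Definition 5.** A game *implements* a set $R$ of pairs of coalitions if it has a harmful play and, for every harmful play $(\alpha,\delta,\omega)$ and all coalitions $C,D$,

$$
(\alpha,\delta,\omega)\Vdash\mathsf B^D_Cp\quad\text{iff}\quad(C,D)\in R.
$$

Only allocations can be implemented. Indeed, a harmful play itself shows that the empty profile is not a warning at its initial state. Also, a warning remains a warning if its sender is enlarged or if it is extended to more recipients.

**Definition 6.** A coalition $M$ is a *set of actors* for allocation $R$ if $(C,D)\in R$ implies $(C,D\cap M)\in R$. We say that $R$ *has at most $m$ actors* if it has such a set of size at most $m$.

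Informally, agents outside $M$ never need to be warned. Every allocation has at most $n$ actors.

## 4 Examples of Allocations

The first example shows that, with two actions, two duties can force a third.

**Lemma 1.** *Let $a$ and $b$ be distinct agents. No game with at most two actions implements the allocation*

$$
R=\{(C,D)\mid \{a,b\}\subseteq D\ \text{ or }\ a\in C\cap D\}.
$$

*Proof.* Suppose that such a game exists. Since $(\varnothing,\{a,b\})\in R$, some profile $s\in\Delta^{\{a,b\}}$ occurs in no harmful play. Since $(\varnothing,\{a\})\notin R$, there is a harmful play $(\alpha,\delta,\omega)$ with $\delta(a)=s(a)$. Since $(\{a\},\{a\})\in R$, some action $x$ is a warning from $\{a\}$ to $\{a\}$ at $\alpha$. The play $(\alpha,\delta,\omega)$ shows that $x\ne s(a)$. Thus, $\Delta=\{x,s(a)\}$.

Consider any harmful play $(\alpha',\delta',\omega')$ with $\alpha\sim_a\alpha'$. Then $\delta'(a)\neq x$, so $\delta'(a)=s(a)$. Hence, $\delta'(b)\ne s(b)$ by the choice of $s$. Therefore, $s(b)$ is a warning from $\{a\}$ to $\{b\}$ at $\alpha$, although $(\{a\},\{b\})\notin R$. ∎

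In the second example, a single lookout knows how anybody could avert the harm. She needs enough views to defeat hedging by all agents.

**Lemma 2.** *Let $c$ be an agent. In a game that implements $R=\{(C,D)\mid c\in C,\ D\ne\varnothing\}$, agent $c$ has at least $n+1$ views. If the game has at most $k$ actions, where $k\ge 2$, then she also has at least $(k/(k-1))^n$ views.*

*Proof.* We may assume that $c$ has finitely many views. Let $V_1,\dots,V_q$ be those that contain the initial state of a harmful play. For each $i\in[q]$ and each agent $d$, choose an action $w_i(d)$ that is a warning from $\{c\}$ to $\{d\}$ at the states of $V_i$.

Since $(\varnothing,\mathcal A)\notin R$, every $\delta\in\Delta^{\mathcal A}$ occurs in a harmful play. Thus,

$$
\text{for each }\delta\in\Delta^{\mathcal A}\text{ there is }i\in[q]\text{ such that }\delta(d)\ne w_i(d)\text{ for all }d\in\mathcal A. \tag{1}
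$$

If $q\le n$, then take distinct agents $d_1,\dots,d_q$. Any profile with $\delta(d_i)=w_i(d_i)$ for all $i$ contradicts (1). Hence, $q\ge n+1$.

If $\Delta$ is finite, then counting the profiles in (1) gives $|\Delta|^n\le q(|\Delta|-1)^n$. Therefore, $1\le q(1-1/k)^n$ whenever $|\Delta|\le k$. ∎

## 5 Sufficiency

In the games of this section, every coalition computes a piece of advice for every actor. Harm is averted if, for some pair $(C,D)\in R$, coalition $D$ follows the advice of $C$. We must ensure that no coalition can predict, even by hedging, the advice of a coalition that it does not contain.

**Definition 7.** An *advice system* for $M\subseteq\mathcal A$ consists of a nonempty set $I$ with equivalence relations $\{\sim_a\}_{a\in\mathcal A}$, a nonempty finite set $\Lambda$, and a function $adv:I\times2^{\mathcal A}\times M\to\Lambda$ such that

1. if $\alpha\sim_C\beta$, then $adv(\alpha,C,d)=adv(\beta,C,d)$ for all $d\in M$;
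2. for each $\alpha\in I$, each coalition $T$, and each $z\in\Lambda^M$, there is $\beta\sim_T\alpha$ such that $adv(\beta,C,d)\ne z(d)$ for all $C\not\subseteq T$ and all $d\in M$.

**Lemma 3.** *Suppose that there is an advice system for $M$ in which every agent has at most $q$ views. Then every allocation $R$ for which $M$ is a set of actors is implemented by a $(|\Lambda|+1,q)$-game.*

*Proof.* Keep the states and the relations of the system. Let $\Delta=\Lambda\cup\{idle\}$, where $idle\notin\Lambda$, and let $\Omega=\{safe,harm\}$. Each pair $(\alpha,\delta)$ has one outcome. It is $safe$ if there is $(C,D)\in R$ such that

$$
D\subseteq M\quad\text{and}\quad\delta(d)=adv(\alpha,C,d)\ \text{ for all }d\in D. \tag{2}
$$

Otherwise, the outcome is $harm$ and the play is harmful. By None to Act, any play in which all agents are idle is harmful. It remains to determine which warnings exist at an arbitrary state $\alpha$.

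**Case I:** $(T,F)\in R$. Then $(T,F\cap M)\in R$. Let $s(d)=adv(\alpha,T,d)$ for $d\in F\cap M$, and let $s(d)=idle$ for $d\in F\setminus M$. By item 1 of Definition 7, profile $s$ is a warning from $T$ to $F$ at $\alpha$.

**Case II:** $(T,F)\notin R$. Consider any $s\in\Delta^F$. Extend it to $\delta\in\Delta^{\mathcal A}$ by making all other agents idle. Choose $z\in\Lambda^M$ that agrees with $\delta$ on those members of $M$ who are not idle. Let $\beta\sim_T\alpha$ be given by item 2 of Definition 7.

Suppose that some $(C,D)\in R$ satisfies (2) at state $\beta$. No member of $D$ is idle, so $D\subseteq F$. By None to Act, there is $d\in D$, and $adv(\beta,C,d)=\delta(d)=z(d)$. Hence, $C\subseteq T$ by the choice of $\beta$. Then $(T,F)\in R$ by Monotonicity, which is a contradiction. Therefore, $(\beta,\delta,harm)$ is a harmful play, and $s$ is not a warning from $T$ to $F$ at $\alpha$. ∎

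When there are few actors, it is enough to give each agent one veto per actor.

**Lemma 4.** *Every allocation with at most $m$ actors is implemented by an $(n+2,(n+1)^m)$-game.*

*Proof.* Let $M$ be a set of at most $m$ actors and $\Lambda=[n+1]$. A state assigns a function $v_a\in\Lambda^M$ to each agent $a$, and $\sim_a$ is equality of $v_a$. Let $adv(\alpha,C,d)$ be the least element of $\Lambda\setminus\{v_a(d)\mid a\in C\}$, which is nonempty because $|C|\le n$. Item 1 of Definition 7 is immediate. For item 2, replace $v_a$ with $z$ for every $a\notin T$. Now apply Lemma 3. ∎

Next, we build a system for $M=\mathcal A$. Fix integers $g\in[n]$ and $h\ge2$, and number the agents. Partition $\mathcal A$ into $g$ *teams* of size at most $\lceil n/g\rceil$. Independently, partition $\mathcal A$ into $\lceil n/(h-1)\rceil$ *blocks* of size at most $h-1$. A *key* is a function $\mathcal A\to[h]$ that is constant on each block.

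A *label* of agent $a$ consists of a key $w_a$ and one bit $x_{ab}$ for each other member $b$ of her team. For teammates $a<b$, we say that $a$ *outranks* $b$ if $x_{ab}=x_{ba}$, and that $b$ outranks $a$ otherwise. Such pairs of bits are a familiar device in distributed computing. Here they serve as bounded time-stamps [5].

**Definition 8.** A state is an assignment of labels to all agents under which outranking is a strict linear order on each team. Two states are related by $\sim_a$ if they give $a$ the same label.

States exist: one can set all bits to zero.

**Lemma 5.** *For any state $\alpha$, coalition $T$, and keys $w^1,\dots,w^g$, there is a state $\beta\sim_T\alpha$ in which, for each $e\in[g]$, every agent of team $e$ outside $T$ has key $w^e$ and outranks all her teammates in $T$.*

*Proof.* Change the labels of the agents outside $T$ one at a time. On her turn, agent $a$ takes the key of her team and sets each bit $x_{ab}$ so that she outranks $b$. She can do so because flipping $x_{ab}$ reverses the comparison of $a$ with $b$ and affects no other comparison. This moves $a$ to the top of her team and preserves the order of the rest, so the result is a state. Later turns change neither her label nor the labels in $T$. ∎

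**Lemma 6.** *For all $g\in[n]$ and $h\ge2$, every allocation is implemented by a $(k,q)$-game with*

$$
k=h^g+1,\qquad q=2^{\lceil n/g\rceil-1}\,h^{\lceil n/(h-1)\rceil}.
$$

*Proof.* Each agent has at most $q$ labels. By Lemma 3, it suffices to define an advice system for $\mathcal A$ on the states of Definition 8 with $\Lambda=[h]^g$.

If $C$ meets team $e$, then let the $e$-th coordinate of $adv(\alpha,C,d)$ be $w_a(d)$, where $a$ is the highest-ranked member of $C$ in that team. Otherwise, let this coordinate be $1$. Comparisons between members of $C$ depend only on their labels. Thus, item 1 of Definition 7 holds.

For item 2, consider $\alpha$, $T$, and $z\in\Lambda^{\mathcal A}$. For each $e\in[g]$, the coordinates $z(d)_e$ take at most $h-1$ values as $d$ ranges over one block. Hence, there is a key $w^e$ with $w^e(d)\ne z(d)_e$ for all $d$. Let $\beta$ be given by Lemma 5. If $C\not\subseteq T$, then some team $e$ contains a member of $C\setminus T$. In state $\beta$, the highest-ranked member of $C$ in that team lies outside $T$. Therefore, $adv(\beta,C,d)_e=w^e(d)\ne z(d)_e$ for every $d$. ∎

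**Theorem 1.** *Every allocation on $n\ge2$ agents is implemented by each of the following:*

1. *a $(3,2^{2n-1})$-game;*
2. *an $((n+1)^n+1,\,n+1)$-game;*
3. *for any $k\ge3$, a $(k,q)$-game with $\log q=O\!\left(\dfrac{n\log\log(2k)}{\log k}+\log n\right)$.*

*Some allocation needs three actions, whatever the number of views. Some allocation needs $n+1$ views, whatever the number of actions, and needs $(3/2)^n$ views if there are at most three actions.*

*Proof.* Items 1 and 2 are Lemma 6 with $(g,h)=(1,2)$ and $(g,h)=(n,n+1)$.

For item 3, let $g$ be the largest element of $[n]$ with $(g^2+1)^g+1\le k$. It exists because $k\ge3$. Apply Lemma 6 with $h=g^2+1$. Since $\log(g^2+1)\le 2g$,

$$
\log q\le\frac ng+\Big(\frac n{g^2}+1\Big)\log(g^2+1)\le\frac{3n}g+\log(n^2+1). \tag{3}
$$

If $g=n$, then this is $O(\log n)$. Otherwise, the maximality of $g$ gives $\log k=O(g\log(g+1))$. Also, $2^g\le k$, so $g+1\le\log(2k)$. Hence, $1/g=O(\log\log(2k)/\log k)$, as required.

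The last two assertions follow from Lemma 1 and Lemma 2. ∎

## 6 Necessity

Lemma 2 yields only $\Omega(\log n)$ bits once there are $n$ actions. In this section we prove a bound that decreases with the logarithm of the number of actions.

Fix $m\in[n]$, and let

$$
L=\lceil\log n\rceil,\qquad N=\Big\lfloor\frac n{2L}\Big\rfloor,\qquad t=\min\Big\{m,\Big\lfloor\frac N4\Big\rfloor\Big\},\qquad r_j=\Big\lfloor\frac N{4j}\Big\rfloor\ \text{ for }j\in[t].
$$

We call each $j\in[t]$ a *committee* and each pair $(j,i)$ with $i\in[r_j]$ a *seat* of committee $j$. The committees have different sizes so that one allocation will work for every number of actions. The number of seats is at most $(N/4)(1+\ln n)\le NL/2\le 2^L$. Thus, we can give the seats distinct names in $\{0,1\}^L$.

Choose disjoint coalitions $O_1,\dots,O_N$, called *offices*. Each consists of $2L$ agents arranged in $L$ ordered pairs. The *delegation* $E(u,j,i)$ of office $O_u$ to seat $(j,i)$ contains one agent from each pair of $O_u$, selected by the corresponding bit of the name of the seat. Hence, the delegations of one office to different seats are different sets of size $L$. A coalition *fills* a seat if it includes the delegation of some office to that seat. Finally, choose any distinct agents $d_1,\dots,d_t$. They may belong to offices.

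**Definition 9.** $(C,D)\in R_{n,m}$ if there is a committee $j$ such that $C$ fills all seats of $j$ and $d_j\in D$.

This is an allocation with at most $m$ actors. Fix a $(k,q)$-game that implements it, and let $\ell=\lfloor\log(2k)\rfloor$. Then $\ell\ge1$ and $|\Delta|\le2^\ell$.

The plan is to fix the views of more and more delegations, and the actions of more and more agents $d_j$, while harm remains possible. Each step uses $O(\ell)$ offices and eliminates a third of the joint views available to the unused offices. Since these views cannot run out, there must have been many of them.

A *record of office $O_u$* is a pair $(u,V)$, where $V$ is an equivalence class of $\sim_{O_u}$. There are at most $Nq^{2L}$ records. A *pin* is a triple $(v,j,i)$, where $v=(u,V)$ is a record and $(j,i)$ is a seat. Its office is $O_u$ and its delegation is $E(u,j,i)$. A state *matches* this pin if it is related by $\sim_{E(u,j,i)}$ to the states in $V$. In particular, all states in $V$ match it.

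**Definition 10.** A set $f$ of pins is *consistent* if its pins have distinct offices and the initial state of some harmful play matches all of them. By $T(f)$ we denote the union of the delegations of its pins.

**Lemma 7.** *If $f$ is consistent, then $T(f)$ fills exactly the seats that occur in $f$, and the states that match all pins of $f$ form one equivalence class of $\sim_{T(f)}$.*

*Proof.* Every seat that occurs in $f$ is filled. Conversely, let $E(u,j,i)\subseteq T(f)$. Then exactly one pin of $f$ has office $O_u$, and $T(f)\cap O_u$ is the delegation of that pin. Both delegations have size $L$, so they are equal. Hence, the seat of that pin is $(j,i)$.

The states that match one pin form an equivalence class for its delegation. A nonempty intersection of such classes is an equivalence class for the union of the delegations. ∎

**Definition 11.** A *scenario* is a pair $(f,z)$, where $f$ is a consistent set of pins, $z$ is a partial function from $[t]$ to $\Delta$, and each committee in the domain of $z$ has a seat that does not occur in $f$.

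A play $(\alpha,\delta,\omega)$ *fits* the scenario if it is harmful, $\alpha$ matches all pins of $f$, and $\delta(d_j)=z(j)$ for each $j$ in the domain of $z$.

The set $U(f,z)$ consists of all records $(u,V)$ such that no pin of $f$ has office $O_u$ and $V$ contains the initial state of a play that fits $(f,z)$.

Note that $U(f',z')\subseteq U(f,z)$ for any two scenarios with $f\subseteq f'$ and $z\subseteq z'$.

**Lemma 8.** *$|U(f,z)|\ge N-|f|$ for every scenario $(f,z)$.*

*Proof.* Take a harmful play whose initial state $\alpha$ matches all pins of $f$. Let $D$ be the set of agents $d_j$ with $j$ in the domain of $z$. By Lemma 7 and Definition 11, $(T(f),D)\notin R_{n,m}$. Thus, the profile $d_j\mapsto z(j)$ is not a warning from $T(f)$ to $D$ at $\alpha$. By Definition 2 and Lemma 7, some play fits $(f,z)$. Its initial state provides a record in $U(f,z)$ for each of the $N-|f|$ offices that $f$ does not use. ∎

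Suppose that each seat of a committee has two candidates and one of them is selected. The next lemma will show that a short warning cannot reveal most of the selections. Given $G:\{0,1\}^r\to\Delta$, call a coordinate $i$ *open at $\sigma$* if there is $\tau\in\{0,1\}^r$ such that $\tau_i\ne\sigma_i$ and $G(\tau)=G(\sigma)$.

**Lemma 9.** *If $r\ge2\ell$, then $i$ is open at $\sigma$ for at least half of the pairs $(\sigma,i)\in\{0,1\}^r\times[r]$.*

*Proof.* Let $c(\sigma)$ be the number of coordinates that are not open at $\sigma$. All elements of $G^{-1}(G(\sigma))$ agree with $\sigma$ on these coordinates, so there are at most $2^{r-c(\sigma)}$ of them. Hence,

$$
2^{-r}\sum_\sigma2^{c(\sigma)}\le\sum_\sigma\frac1{|G^{-1}(G(\sigma))|}\le|\Delta|\le2^\ell.
$$

By the convexity of the exponential function, the average of $c(\sigma)$ is at most $\ell\le r/2$. ∎

We now come to the main step of the proof.

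**Lemma 10.** *Let $(f,z)$ be a scenario with $|f|<N$. Let $j$ be a committee with $r_j\ge2\ell$ that occurs neither in $f$ nor in the domain of $z$. Then, by adding at most $2r_j$ pins with seats in committee $j$, and possibly a value of $z$ at $j$, one can obtain a scenario $(f',z')$ such that*

$$
|U(f',z')|\le\tfrac23|U(f,z)|.
$$

*Proof.* Let $r=r_j$ and $U=U(f,z)$. Set $U$ is finite, and it is nonempty by Lemma 8. Suppose that the lemma fails, so that

$$
|U(f',z')|>\tfrac23|U|\quad\text{for every scenario }(f',z')\text{ obtainable in the stated way.} \tag{4}
$$

A *sample* is a partial function $y$ from the set of *slots* $[r]\times\{0,1\}$ to $U$. Let

$$
f_y=f\cup\{(y(i,b),j,i)\mid (i,b)\text{ is in the domain of }y\}.
$$

A sample is *good* if different slots hold records of different offices and $f_y$ is consistent. The empty sample is good, and so is every restriction of a good sample.

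**Claim 1.** *For any empty slot of a good sample $y$, more than $\frac23|U|$ records can be put into this slot so that the sample remains good.*

*Proof of Claim.* The pair $(f_y,z)$ is a scenario because $j$ is not in the domain of $z$. By (4), the set $U(f_y,z)\subseteq U$ has more than $\frac23|U|$ elements. Let $(u,V)$ be one of them. Office $O_u$ is not used in $f_y$, and some harmful play starts in a state of $V$ that matches all pins of $f_y$. This state also matches the new pin. Thus, the extended sample is good. ⊠

Let $Y$ be the set of good samples defined on all slots. It is finite, and it is nonempty by Claim 1.

Consider any tuple $x=(x_1,\dots,x_r)\in U^r$ for which the set of pins $\{(x_i,j,i)\mid i\in[r]\}$ is consistent. The union $T$ of their delegations fills all seats of committee $j$, so $(T,\{d_j\})\in R_{n,m}$. Some harmful play starts in a state that matches these pins, so there is a warning from $T$ to $\{d_j\}$ at that state. Choose one such action $\gamma(x)$ for each tuple $x$. By Lemma 7,

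$$
\delta(d_j)\ne\gamma(x)\ \text{ for each harmful play }(\alpha,\delta,\omega)\text{ in which }\alpha\text{ matches all pins }(x_i,j,i). \tag{5}
$$

For $y\in Y$ and $\sigma\in\{0,1\}^r$, let $y^\sigma=(y(1,\sigma_1),\dots,y(r,\sigma_r))$. The action $\gamma(y^\sigma)$ is defined because $y$ is good. Call a triple $(y,\sigma,i)\in Y\times\{0,1\}^r\times[r]$ *open* if $i$ is open at $\sigma$ for the function $\tau\mapsto\gamma(y^\tau)$. By Lemma 9, applied to each $y$, at least half of all triples are open. Therefore, the next claim gives a contradiction.

**Claim 2.** *Fewer than half of all triples are open.*

*Proof of Claim.* Put two triples into the same class if they have the same $\sigma$ and the same $i$, and their samples agree outside the slot $(i,1-\sigma_i)$. Fix a class. Its members correspond one-to-one to the records that they hold in this slot. By Claim 1, the class has more than $\frac23|U|$ members. It suffices to show that fewer than $\frac13|U|$ of them are open.

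The tuple $y^\sigma$ is the same for all members of the class. So is the restriction $y^-$ of $y$ to the slots other than $(i,0)$ and $(i,1)$. Extend $z$ to $z'$ by setting $z'(j)=\gamma(y^\sigma)$. Seat $(j,i)$ does not occur in $f_{y^-}$, so $(f_{y^-},z')$ is a scenario. By (4), fewer than $\frac13|U|$ elements of $U$ lie outside $U(f_{y^-},z')$.

Let $(y,\sigma,i)$ be an open member of the class, and let $y(i,1-\sigma_i)=(u,V)$. We show that this record lies outside $U(f_{y^-},z')$. Choose $\tau$ with $\tau_i=1-\sigma_i$ and $\gamma(y^\tau)=\gamma(y^\sigma)$. Suppose that $(u,V)\in U(f_{y^-},z')$. Then some play $(\alpha,\delta,\omega)$ with $\alpha\in V$ fits $(f_{y^-},z')$.

State $\alpha$ matches the pin $(y(i,\tau_i),j,i)$ because $\alpha\in V$. For each $i'\ne i$, it matches the pin $(y(i',\tau_{i'}),j,i')$ because that pin belongs to $f_{y^-}$. At the same time, the play is harmful and

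$$
\delta(d_j)=z'(j)=\gamma(y^\sigma)=\gamma(y^\tau).
$$

This contradicts (5) for $x=y^\tau$. ⊠

Hence, assumption (4) is false, which proves the lemma. ∎

**Theorem 2.** *Let $n\ge2$, $m\in[n]$, and $L=\lceil\log n\rceil$. If a $(k,q)$-game implements $R_{n,m}$, then*

$$
\log(2q)\ \ge\ \min\Big\{\frac m{8L},\ \frac n{128L^2\log(2k)}\Big\}.
$$

*In particular, if it implements $R_{n,n}$, then $\log(2k)\cdot\log(2q)\ge n/(128L^2)$.*

*Proof.* Let $J=\min\{\lfloor m/2\rfloor,\lfloor N/(16\ell)\rfloor\}$. We first show that

$$
J\le4L\log q+2. \tag{6}
$$

This is clear if $J=0$, so assume that $J\ge1$. Then $2J\le t$, and each committee $j\in\{J+1,\dots,2J\}$ satisfies $2\ell\le r_j\le N/(4J)$.

The pair $(\varnothing,\varnothing)$ is a scenario because the game has a harmful play. Starting from it, apply Lemma 10 to these $J$ committees in turn. The number of pins never exceeds $J\cdot2N/(4J)=N/2$, so the lemma applies each time. By Lemma 8, the final scenario $(f,z)$ satisfies

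$$
\frac N2\le|U(f,z)|\le\Big(\frac23\Big)^JNq^{2L}.
$$

Thus, $J\log(3/2)\le2L\log q+1$. This implies (6) because $\log(3/2)>1/2$.

Finally, $\lfloor N/(16\ell)\rfloor=\lfloor n/(32L\ell)\rfloor$. Hence, by (6),

$$
\min\Big\{\frac m2,\frac n{32L\ell}\Big\}<J+1\le4L\log q+3\le4L\log(2q).
$$

The first assertion follows because $\ell\le\log(2k)$. If $m=n$, then the second term of the minimum is the smaller one. ∎

Let $Q(n,m,k)$ be the least $q$ such that every allocation on $n$ agents with at most $m$ actors is implemented by a $(k,q)$-game. Let $K(n)$ be the least $K$ such that every allocation on $n$ agents is implemented by a $(K,K)$-game. All implied constants below are absolute.

**Corollary 1.** *Let $n\ge2$, $m\in[n]$, $3\le k\le2^n$, and $\mu=\min\{m,n/\log k\}$. If $m=n$ or $k\ge n+2$, then*

$$
\Omega(\mu/\log^2n)\ \le\ \log\big(2Q(n,m,k)\big)\ \le\ O(\mu\log n).
$$

*Proof.* The lower bound follows from Theorem 2. Since $\log k\le n$, item 3 of Theorem 1 gives the upper bound $O(n\log n/\log k)$. This suffices if $m=n$. If $k\ge n+2$, then Lemma 4 also gives the upper bound $O(m\log n)$. ∎

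**Corollary 2.** *For $n\ge 2$, we have $\Omega(\sqrt n/\log n)\le\log K(n)\le O(\sqrt{n\log n})$.*

*Proof.* The lower bound follows from Theorem 2 with $m=n$ and $k=q$, together with $K(n)\ge3$. For the upper bound, apply Lemma 6 with $g=\lceil\sqrt{n/\log n}\,\rceil$ and $h=g^2+1$, and use inequality (3). ∎

## 7 Conclusion

The duty to warn can be allocated in any way that respects Monotonicity and None to Act. Three actions are enough, and so are $n+1$ views. However, for an explicit allocation, the length of an action and the length of a view must have a nearly linear product. The cause is hedging, since for a bounded number of actors both lengths can be logarithmic.

Two questions remain open. The upper and lower bounds in Corollary 1 differ by a factor of order $\log^3n$, and we do not know the exact order. Also, that corollary does not cover allocations with few actors when fewer than $n+2$ actions are allowed.
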